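# Minimax Learning of Feasible Schedules for Multi-Hop Real-Time Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many transmissions are needed to learn a schedule for deadline-constrained flows in a multi-hop network with unknown link reliabilities and average link budgets. For a network with $|\mathcal L|$ links, total arrival rate $\rho$, largest weight $\beta$ and largest deadline $\tau$, HasanzadeZonuzy, Kalathil and Shakkottai approximate the optimal Lagrangian value within $\epsilon$ using $\tilde O(\beta^2\rho^2\tau^2/\epsilon^2)$ probes per link. We show that $O(\beta^2\rho B\,\epsilon^{-2}\log(|\mathcal L|/\delta))$ probes per link suffice with probability $1-\delta$, where $B$ is the smaller of $\rho\tau$ and the total link budget. Our policy is also $\epsilon$-optimal and meets every budget exactly. Unlike general bounds for exactly feasible constrained learning, ours involves no Slater margin or smallest budget. We prove a lower bound that matches it up to a universal constant. We also give an online algorithm that observes only routed packets and is minimax optimal up to a factor that is bounded whenever $\epsilon/(\beta\rho)$ is polynomially small in $\tau$.**

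## I. Introduction

Wireless backhaul networks must carry packets over several lossy hops before their deadlines expire. When each link has an average transmission budget and its reliability is known, Singh and Kumar [2] show that an optimal schedule can control every packet separately. In practice the reliabilities have to be measured, and each measurement costs a transmission.

HasanzadeZonuzy, Kalathil and Shakkottai [1] treat this as reinforcement learning (RL) in a constrained Markov decision process (CMDP). Their main theorem concerns an algorithm called GMBL. With $|F|$ flows, it probes each link

$$\frac{18\beta^2\rho^2\tau^2}{\epsilon^2}\log\frac{6|\mathcal L||F|}{\delta}\tag{1}$$

times, and returns a policy and link prices whose Lagrangian value is within $\epsilon$ of the optimum. The bound for their online algorithm, Con-MBIE, grows as $|\mathcal L|^2\tau^8/\epsilon^4$ and as the inverse square of the smallest budget.

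A small Lagrangian error does not make a policy usable. On a single overloaded reliable link at its optimal price, sending everything and sending nothing both have zero error. We therefore ask for a policy that violates no budget and loses at most $\epsilon$ in weighted timely throughput. General CMDP methods achieve this by tightening the constraints. Their bounds then grow as the inverse square of the Slater margin, which here is the smallest budget divided by $\rho$.

### Main Results

Our first algorithm, *Thinned GMBL (T-GMBL)*, returns an exactly feasible $\epsilon$-optimal policy and $\epsilon$-optimal prices (Theorem 1). This implies the guarantee of [1]. The order of the sample size improves on (1) by a factor of at least $\rho\tau^2/B\ge\tau$. For fixed budgets it stays bounded as the deadlines grow, and individual budgets may be arbitrarily small.

The main idea is to leave the budgets untightened. We plan with half of the samples, and use the other half to drop a small fraction of packets according to their own transmission histories. A single dropping rule protects all links at once.

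Our second algorithm, *Constrained Explore and Replay (Con-ER)*, learns only from packets routed from their sources. It returns an exactly feasible $\epsilon$-optimal policy after $\tilde O(|\mathcal L|\beta^2\rho^2/\epsilon^2)$ packets (Theorem 2).

Finally, we prove a lower bound for all adaptive algorithms (Theorem 3). For $B\ge2\rho$, $\tau\ge 4$, and $\epsilon/(\beta\rho)$ and $\delta$ below universal constants, it shows that the minimax number of probes is

$$\Theta\Big(\frac{|\mathcal L|\,\beta^2\rho B}{\epsilon^2}\log\frac{|\mathcal L|}{\delta}\Big).$$

## II. Related Work

Timely throughput over one unreliable hop was studied by Hou et al. [4], and our multi-hop model is from [2]. Later work on multi-hop deadlines includes Tsanikidis and Ghaderi [5] and Jones and Modiano [6]. The closest work on learning the link reliabilities is [1].

For general CMDPs with $S$ states, $A$ actions and horizon $H$, HasanzadeZonuzy et al. [7] use $\tilde O(S^2AH^3/\epsilon^2)$ samples and allow violations of size $\epsilon$. For exact feasibility with Slater margin $\zeta$, Vaswani et al. [8] obtain the minimax rate $\tilde\Theta(SAH^5/(\epsilon\zeta)^2)$, where $H$ is the effective horizon of a discounted problem. Liu et al. [9] attain this number of episodes online. Lu [10] confines the factor $\zeta^{-2}$ to the dynamics that affect the constraints. Brantley et al. [11] use a null action at the start of an episode, and require large budgets. The lower bounds of [8], [10] do not apply to our model, where a packet can be stopped for free at any time.

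For unconstrained problems with total reward at most one, episode counts that are nearly or entirely free of the horizon are known [12]–[14]. These results suggest that $\tau^2$ in (1) can be reduced to $\tau$. They do not address feasibility or the dependence on $B$.

Several of our tools have precedents. Lemma 2(a) is a version of the Hellinger change-of-measure and subadditivity inequalities in [15, Lemma A.11] and [16, Lemma D.2]. Penalizing uncertainty is standard in offline RL [17], and our dropping rule is a form of rejection sampling. The count-dependent random truncation in Con-ER follows an idea of Zhang et al. [13]. Its replay step is motivated by Kiefer–Wolfowitz optimal design, which Li et al. [18] use for exploration. Our lower bound uses the inequality of Kaufmann et al. [19]. To our knowledge, the sample-split dropping rule and the resulting tight rate are new.

## III. Problem Formulation

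### A. System Model

The network is a directed graph with link set $\mathcal L$, and time is slotted. A transmission on link $l$ takes one slot and succeeds independently with probability $p_l\in[0,1]$. Its outcome is observed, and after a failure the packet stays where it is. A packet may also wait at no cost, and we do not count waiting as a link. To *drop* a packet is to make it wait until it expires.

Each flow $f\in F$ has a source, a different destination, a weight $\beta_f>0$, an arrival rate $\rho_f$ and a lifetime of $\tau_f$ slots. Link $l$ has budget $C_l\ge0$. Only $p=(p_l)$ is unknown. We write

$$\rho=\sum_f\rho_f,\quad \beta=\max_f\beta_f,\quad \tau=\max_f\tau_f,\quad B=\min\Big\{\rho\tau,\sum_lC_l\Big\}.$$

### B. Constrained MDP Formulation

Let $R^\pi$ be the long-run expected weight delivered on time per slot under policy $\pi$. Let $C_l^\pi$ be the long-run expected number of transmissions per slot on $l$. We call $\pi$ *feasible* if $C_l^\pi\le C_l$ for all $l$. Let $\pi^*$ maximize $R^\pi$ among feasible policies, and let $R^*$ be its value. For prices $\lambda\ge0$, define

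$$L(\pi,\lambda)=R^\pi+\sum_l\lambda_l(C_l-C_l^\pi),\qquad D(\lambda)=\max_\pi L(\pi,\lambda).$$

At an optimal price vector $\lambda^*$ we have $L(\pi^*,\lambda^*)=D(\lambda^*)=R^*$ [2], [3].

### C. Packet-by-Packet Decomposition

The *history* of a packet consists of its flow and its actions and outcomes so far. A *packet-by-packet policy* controls each packet using only its history and a private random seed. This class contains an optimal policy [2], and from now on "policy" refers to it. Some such restriction is needed, since a controller that keeps learning forever requires no initial samples to optimize a long-run average.

Consider a packet whose flow is $f$ with probability $\rho_f/\rho$. Let $X=\beta_f/\beta$ if it is delivered on time, and $X=0$ otherwise. Let $N_l$ count its transmissions on $l$. Write $\mathbb E_a^\pi$ for expectation under policy $\pi$ and reliabilities $a$. Then

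$$R^\pi=\beta\rho\,\mathbb E_p^\pi X,\qquad C_l^\pi=\rho\,\mathbb E_p^\pi N_l.$$

The total traffic $T^\pi=\sum_lC_l^\pi$ is at most $\rho\tau$ for every policy, and at most $B$ for a feasible one. Also $R^*\le\beta\min\{\rho,B\}$, so it suffices to consider $0<\epsilon\le\beta\min\{\rho,B\}$.

We use the following standard facts [3]. For known reliabilities, optimizing a linear combination of $\mathbb EX$ and the $\mathbb EN_l$ under the budgets is a linear program in the occupation measure of (flow, node, age, action). It has a randomized Markov solution and no duality gap.

## IV. Reinforcement Learning Solutions

Fix $\delta\in(0,1)$ and put $\iota=\log(10|\mathcal L|/\delta)$. This section presents the algorithms and their guarantees, which are proved in Section V.

### A. Generative Model-Based Learning with Thinning

Both algorithms share a planning step. It receives a parameter $\gamma$, a set of usable links $\mathcal L'\subseteq\mathcal L$, and two independent batches of $n_l\ge4\iota$ outcomes for each $l\in\mathcal L'$.

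Let $q_l$ be the mean of the first batch, clipped to $[2\iota/n_l,\,1-2\iota/n_l]$. Define

$$\sigma_l=\sqrt{q_l(1-q_l)},\qquad \eta_l=4\sqrt{\iota/n_l},\qquad A=\sum_l\eta_l^2N_l.$$

The variable $A$ measures the exposure of a packet to estimation error. Over policies that use only $\mathcal L'$, we solve

$$\hat J=\max_\pi\big\{\mathbb E_q^\pi[X-24A/\gamma]\ :\ \mathbb E_q^\pi N_l\le C_l/\rho\ \ \forall l\big\}.\tag{2}$$

A solution of (2) may overload links in the true network. To correct this, assign to each history $h$ the *score* vector $\xi(h)$ with entries

$$\xi_l(h)=\frac{\eta_l}{\sigma_l}\big(\text{successes on }l\text{ in }h-q_l\cdot\text{attempts on }l\text{ in }h\big).$$

Let $\tilde p_l$ be the mean of the second batch, and put $\tilde\theta_l=(\tilde p_l-q_l)/(\eta_l\sigma_l)$. With $\|\cdot\|$ the Euclidean norm, define

$$w(h)=\exp\big(-\langle\tilde\theta,\xi(h)\rangle-2\|\xi(h)\|\big)\,\mathbb 1\{\|\xi(h)\|\le1\}.\tag{3}$$

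The inner product estimates, on a logarithmic scale, how much more likely $h$ is under $p$ than under $q$. The norm term is a margin for the error of that estimate.

> **Algorithm 1: Plan and Thin**
> 1. Solve (2), obtaining a Markov policy $\pi^\circ$ and optimal multipliers $\lambda^\circ$.
> 2. Output the following policy $\hat\pi$. Each packet draws $U$ uniformly from $(0,1)$ on arrival and follows $\pi^\circ$. It is dropped as soon as its history satisfies $w(h)<U$.

The policy is distributed. A packet carries $U$, the running inner product, and its score, which has at most $\tau$ nonzero entries.

> **Algorithm 2: T-GMBL**
> 1. Probe every link $2n$ times, with $n$ as in (4).
> 2. Run Algorithm 1 with $\mathcal L'=\mathcal L$, $n_l=n$ and $\gamma=\epsilon/(8\beta\rho)$.
> 3. Output $\hat\pi$ and $\hat\lambda_l=\beta(1+\gamma)\lambda_l^\circ+\frac{\epsilon}{2B}\mathbb 1\{B<\rho\tau\}$.

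**Theorem 1.** *Let*

$$n=\Big\lceil\frac{2^{13}\beta^2\rho B}{\epsilon^2}\log\frac{10|\mathcal L|}{\delta}\Big\rceil.\tag{4}$$

*With probability at least $1-\delta$, the policy returned by T-GMBL is feasible and*

$$R^*-\epsilon\le R^{\hat\pi}\le L(\hat\pi,\hat\lambda)\le D(\hat\lambda)\le R^*+\epsilon.$$

In particular $|L(\hat\pi,\hat\lambda)-L(\pi^*,\lambda^*)|\le\epsilon$, which is the conclusion of [1, Theorem 1]. We have not optimized the numerical constants.

### B. Con-ER

In the online setting the learner routes one packet at a time from its source. The flows of successive packets are independent with probabilities $\rho_f/\rho$. The learner can arrange this by drawing a flow and waiting for its next packet. Let $N_{l,k}$ count the transmissions of packet $k$ on $l$, and set

$$\gamma=\frac{\epsilon}{67\beta\rho},\quad J=\Big\lceil\log_2\frac{\tau}{\gamma^2}\Big\rceil,\quad \iota_1=\Big\lceil\log\frac{10|\mathcal L|J}{\delta}\Big\rceil,\quad \omega=192\iota_1,$$

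$$\Gamma=\omega|\mathcal L|J,\qquad k_0=\lceil\Gamma/\gamma\rceil,\qquad K=k_0\lceil\gamma^{-1/2}\rceil.$$

The *level* $m_l^k$ of link $l$ before packet $k$ is the least $j\in\{1,2,4,\dots,2^{J-1}\}$ such that

$$\sum_{i<k}\min\{1,N_{l,i}/j\}<\omega.\tag{5}$$

If there is no such $j$, the level is $2^J$. When $m_l^k>1$, (5) fails at $j=m_l^k/2$, so at least $n'=96\iota_1m_l^k$ outcomes of $l$ have been seen. Let $q_l^k$ be the mean of the first $n'$ of them, clipped to $[2\iota_1/n',\,1-2\iota_1/n']$.

For a level vector $m$, let $\pi[m]$ be the policy that follows $\pi$ but tosses a coin before each intended transmission. On link $l$, the coin drops the packet with probability $1/m_l$. Let $u_a(\pi,m)$ be the probability, under reliabilities $a$, that a coin drops the packet. Links of level one are never used by $\pi[m]$, so they need no estimate. The quantity $u_a(\pi,m)$ is large when $\pi$ relies on poorly measured links, and it can be maximized by dynamic programming.

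> **Algorithm 3: Con-ER**
> 1. *Explore.* For $k=1,\dots,K$, let $\pi_k$ maximize $u_{q^k}(\pi,m^k)$, with value $\hat u_k$. Route packet $k$ by $\pi_k$, without coins.
> 2. Choose $k_*\in\{k_0,\dots,K\}$ minimizing $k\hat u_k$. Put $m=m^{k_*}$ and $r=\big\lceil 2^{16}\iota|\mathcal L|J/(k_*\gamma^2\log(1/\gamma))\big\rceil$.
> 3. *Replay.* For each $i<k_*$, route $r$ new packets by $\pi_i$.
> 4. Put $\mathcal L'=\{l:m_l>1\}$ and $n_l=8r\iota_1m_l$. Run Algorithm 1 on the first $2n_l$ replay outcomes of each $l\in\mathcal L'$. If there are too few, output the idle policy.

**Theorem 2.** *Let $\Lambda=1+\log\tau/\log(67\beta\rho/\epsilon)$. Con-ER routes*

$$O\Big(\frac{|\mathcal L|\,\beta^2\rho^2}{\epsilon^2}\,\Lambda\log\frac{2|\mathcal L|\Lambda}{\delta}\Big)$$

*packets, each with at most $\tau$ transmissions. With probability at least $1-\delta$, its output is feasible and satisfies $R^{\hat\pi}\ge R^*-\epsilon$.*

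We always have $\Lambda\le1+\log\tau$. If $\epsilon/(\beta\rho)\le\tau^{-c}$ for some $c>0$, then $\Lambda\le1+1/c$.

### C. A Matching Lower Bound

**Theorem 3.** *Let $k\ge1$ and $\tau\ge4$ be integers, and let $2\rho\le B\le\rho\tau/2$, $\epsilon\le\beta\rho/384$ and $\delta\le1/16$. There is a network with $k$ links and parameters $\rho,\beta,\tau,B$ with the following property. Suppose an algorithm probes links adaptively and, for every $p$, returns a feasible policy of value at least $R^*-\epsilon$ with probability at least $1-\delta$. Then for some $p$ its expected number of probes is at least*

$$2^{-18}\,\frac{k\,\beta^2\rho B}{\epsilon^2}\log\frac{k}{8\delta}.$$

Since $B\le\rho\tau$ by definition, the restriction $B\le\rho\tau/2$ loses at most a factor of two. Thus Theorem 1 is tight, including its logarithm.

An online algorithm can be simulated with at most $\tau$ probes per packet. Taking $B=\rho\tau/2$ shows that it needs $\Omega(|\mathcal L|\beta^2\rho^2\epsilon^{-2}\log(|\mathcal L|/\delta))$ packets in the worst case. Hence Theorem 2 is tight whenever $\Lambda$ is bounded.

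## V. Sample Complexity Analysis

### A. Estimation and Change of Model

We call an estimate $q_l$ *accurate* at radius $\eta_l$ if $|p_l-q_l|\le\eta_l\sqrt{q_l(1-q_l)}$. The first lemma concerns one link, so we omit the index.

**Lemma 1.** *Let $x>0$, $n\ge4x$ and $\eta=4\sqrt{x/n}$. Let $q$ be the mean of $n$ Bernoulli$(p)$ samples, clipped to $[2x/n,1-2x/n]$, and let $\sigma^2=q(1-q)$.*

*(a) With probability at least $1-2e^{-x}$, $q$ is accurate at radius $\eta$.*

*(b) Fix an accurate $q$, and let $\tilde p$ be the mean of $n$ fresh samples. Then $|\tilde p-p|\le\eta\sigma$ with probability at least $1-2e^{-x}$. Moreover, for $|v|\le1$,*

$$\mathbb E\exp\Big(xv\,\frac{p-\tilde p}{\eta\sigma}\Big)\le e^{xv^2}.$$

*Proof.* Put $s=x/n\le1/4$, so that $\sigma^2\ge2s(1-2s)\ge s$. By Bernstein's inequality, an unclipped mean $\bar p$ of $n$ samples satisfies

$$|\bar p-p|\le\sqrt{2p(1-p)s}+2s/3\tag{6}$$

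with probability at least $1-2e^{-x}$. Clipping gives $|q-p|\le\max\{|\bar p-p|,2s\}$.

Let $z=|p-q|/(\sigma\sqrt s)$. Then $p(1-p)\le\sigma^2+|p-q|\le(1+z)\sigma^2$. So (6) implies $z\le\max\{\sqrt{2(1+z)}+2/3,\,2\}$. This forces $z\le4$ and proves (a).

For (b), accuracy gives $p(1-p)\le5\sigma^2$. The right side of (6) is then at most $(\sqrt{10}+2/3)\sigma\sqrt s\le\eta\sigma$. The exponent in the last claim is a sum of $n$ independent centered terms. Each is at most $1/4$ in absolute value and has variance at most $5v^2s/16$. The claim follows from $e^y\le1+y+y^2$ for $|y|\le1$. ∎

**Lemma 2.** *Restrict all policies to links whose estimates $q_l$ are accurate at radii $\eta_l$. Let $A=\sum_l\eta_l^2N_l$ and $0<\gamma\le1$. For every policy $\pi$, the following hold.*

*(a) If $Y\in[0,1]$ is a function of the packet's complete history and seed, and $(a,b)$ is $(p,q)$ or $(q,p)$, then*

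$$\mathbb E_a^\pi Y\le(1+\gamma)\mathbb E_b^\pi Y+\tfrac3\gamma\mathbb E_a^\pi A.$$

*(b) If $g_l\ge0$ and $V=\max_{\pi'}\mathbb E_q^{\pi'}[X-\sum_lg_lN_l]$, then*

$$\mathbb E_p^\pi X\le(1+\gamma)\Big(V+\sum_lg_l\,\mathbb E_p^\pi N_l\Big)+\tfrac3\gamma\mathbb E_p^\pi A.$$

*Proof.* Let $d=|p_l-q_l|$. For both choices of $a$,

$$d\le\eta_l\sqrt{a_l(1-a_l)}+\eta_l^2.$$

For $a=q$ this is immediate. For $a=p$ it follows from $d^2\le\eta_l^2(p_l(1-p_l)+d)$.

Let $\psi(v)=v+\gamma v(1-v)$. On $[0,1]$ this function is nondecreasing and $(1+\gamma)$-Lipschitz, and $v\le\psi(v)\le(1+\gamma)v$. Suppose $v'\in[0,1]$ depends on the outcome of one transmission on $l$, and its two values differ by $\Delta\in[0,1]$. Then

$$\begin{aligned}\mathbb E_a\psi(v')&=\psi(\mathbb E_av')-\gamma a_l(1-a_l)\Delta^2\\&\le\psi(\mathbb E_bv')+2\eta_l\sqrt{a_l(1-a_l)}\,\Delta+2\eta_l^2-\gamma a_l(1-a_l)\Delta^2\\&\le\psi(\mathbb E_bv')+3\eta_l^2/\gamma.\end{aligned}\tag{7}$$

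For (a), condition on the flow and seed. Let $v_t$ be the expected value of $Y$ after $t$ slots when the remaining outcomes are drawn from $b$. It is unchanged in a waiting slot. In a transmitting slot, (7) applies with $\mathbb E_bv_{t+1}=v_t$. Summing over slots gives $\mathbb E_a\psi(Y)\le\psi(v_0)+3\mathbb E_aA/\gamma$. Now use the bounds on $\psi$ and average over the flow and seed.

For (b), regard $X$ as paid at the end of slot $\tau$. Let $v_t$ be the optimal value-to-go of the current state in model $q$ with prices $g$. Waiting is free and prices are nonnegative, so $v_t\in[0,1]$. Also $\mathbb Ev_0=V$ and $v_\tau=X$.

By the Bellman equation, waiting does not increase $v_t$, and a transmission on $l$ has $\mathbb E_qv_{t+1}\le v_t+g_l$. In the second case, (7) gives

$$\mathbb E_p\psi(v_{t+1})\le\psi(v_t)+(1+\gamma)g_l+3\eta_l^2/\gamma.$$

Summing along the trajectory of $\pi$ proves (b). ∎

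### B. Analysis of the Planning Step

**Proposition 1.** *Let $0<\gamma\le1/5$. With probability at least $1-\delta/2$, the output $\hat\pi$ of Algorithm 1 is feasible and the following three statements hold. First,*

$$(1+\gamma)\,\mathbb E_p^{\hat\pi}X\ge(1-\gamma)\hat J.\tag{8}$$

*Second, every policy $\pi$ on $\mathcal L'$ satisfies*

$$\mathbb E_p^\pi X+(1+\gamma)\sum_l\lambda_l^\circ\Big(\frac{C_l}{\rho}-\mathbb E_p^\pi N_l\Big)\le(1+\gamma)\hat J+\frac{32}{\gamma}\mathbb E_p^\pi A.\tag{9}$$

*Third, every feasible policy $\pi$ on $\mathcal L'$ satisfies*

$$\mathbb E_p^{\hat\pi}X\ge(1-3\gamma)\,\mathbb E_p^\pi X-\frac{32}{\gamma}\mathbb E_p^\pi A.\tag{10}$$

*Proof.* By Lemma 1(a), all $q_l$ are accurate except with probability $2|\mathcal L|e^{-\iota}$. Condition on such a first batch. This fixes $\pi^\circ$, the scores $\xi(h)$, and the numbers $\theta_l=(p_l-q_l)/(\eta_l\sigma_l)\in[-1,1]$.

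*Step 1: Feasibility.* The likelihood ratio of $p$ to $q$ for one outcome $y\in\{0,1\}$ on $l$ equals $1+\theta_l\eta_l(y-q_l)/\sigma_l$. Since $1+x\le e^x$, the likelihood ratio $Z(h)$ of a history satisfies

$$Z(h)\le\exp\langle\theta,\xi(h)\rangle.$$

Let $\mathcal H$ be the set of histories with $0<\|\xi(h)\|\le1$. Outside $\mathcal H$ we have $Z(h)w(h)\le1$. For $h\in\mathcal H$, put $G_h=\langle\theta-\tilde\theta,\xi(h)\rangle/\|\xi(h)\|$. By (3) and convexity of the exponential,

$$Z(h)w(h)\le e^{\|\xi(h)\|(G_h-2)}\le1+\|\xi(h)\|\,(e^{G_h-2}-1).\tag{11}$$

Apply Lemma 1(b) to each coordinate of the unit vector $\xi(h)/\|\xi(h)\|$. Independence across links gives $\mathbb Ee^{\iota G_h}\le e^\iota$, where the expectation is over the second batch.

Fix a link $l$. Let $\mu(h)$ be the probability, under $q$ and $\pi^\circ$, that the packet has history $h$ and then transmits on $l$. By (2), $\sum_h\mu(h)\le C_l/\rho$. Under $p$ and $\hat\pi$, the same event has probability at most $\mu(h)Z(h)w(h)$. Therefore (11) gives

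$$\mathbb E_p^{\hat\pi}N_l\le\frac{C_l}{\rho}+\sum_{h\in\mathcal H}\mu(h)\|\xi(h)\|\,(e^{G_h-2}-1).$$

If the weights $\mu(h)\|\xi(h)\|$ all vanish on $\mathcal H$, the budget is met. Otherwise, normalize them to a probability vector $\nu$ on $\mathcal H$. This vector does not depend on the second batch. Since $\iota\ge1$, the inequalities of Markov and Jensen give

$$\mathbb P(C_l^{\hat\pi}>C_l)\le\mathbb P\Big(\sum_h\nu(h)e^{G_h-2}>1\Big)\le\sum_h\nu(h)\,\mathbb Ee^{\iota(G_h-2)}\le e^{-\iota}.$$

The size of $C_l$ plays no role in this bound. By a union bound, $\hat\pi$ is feasible except with probability $|\mathcal L|e^{-\iota}$.

*Step 2: The cost of dropping.* By Lemma 1(b), $|\tilde\theta_l|\le2$ for all $l$ except with probability $2|\mathcal L|e^{-\iota}$. The failure probabilities now total at most $5|\mathcal L|e^{-\iota}=\delta/2$. Fix both batches outside these failure events.

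Write $\mathbb E^\circ=\mathbb E_q^{\pi^\circ}$. Let $h_t$ be the history after $t$ slots, and $\xi_t=\xi(h_t)$. Under $\mathbb E^\circ$, the sequence $\xi_t$ is a martingale starting at zero, with

$$\mathbb E^\circ\|\xi_\tau\|^2=\mathbb E^\circ A,\qquad \mathbb E^\circ\langle\tilde\theta,\xi_\tau\rangle^2\le4\,\mathbb E^\circ A.$$

Let $M=\max_t(|\langle\tilde\theta,\xi_t\rangle|+2\|\xi_t\|)$. Doob's $L^2$ inequality and the triangle inequality give $\mathbb E^\circ M^2\le64\,\mathbb E^\circ A$. From (3), $\min_tw(h_t)\ge1-M$. This also holds if some $\|\xi_t\|>1$, because then $M>1$. Using $XM\le\gamma X+M^2/(4\gamma)$, we get

$$\mathbb E_q^{\hat\pi}X\ge\mathbb E^\circ[X(1-M)]\ge(1-\gamma)\mathbb E^\circ X-\tfrac{16}\gamma\mathbb E^\circ A.$$

Dropping only removes transmissions, so $\mathbb E_q^{\hat\pi}A\le\mathbb E^\circ A$. Lemma 2(a) with $(a,b)=(q,p)$ now yields

$$(1+\gamma)\mathbb E_p^{\hat\pi}X\ge(1-\gamma)\mathbb E^\circ X-\tfrac{19}\gamma\mathbb E^\circ A.$$

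Since $24(1-\gamma)\ge19$, this proves (8).

*Step 3: Comparison with other policies.* Apply Lemma 2(b) with $g_l=\lambda_l^\circ+24\eta_l^2/\gamma$. Strong duality for (2) gives $V=\hat J-\sum_l\lambda_l^\circ C_l/\rho$. Since $24(1+\gamma)+3\le32$, we obtain (9).

For a feasible $\pi$, the sum on the left of (9) is nonnegative. Combining (8) and (9) with $1-3\gamma\le(1-\gamma)/(1+\gamma)^2\le1$ proves (10). ∎

### C. Proof of Theorem 1

Since $\epsilon\le\beta\min\{\rho,B\}$, we have $\gamma\le1/8$ and $n\ge4\iota$. Work on the event of Proposition 1. For every policy $\pi$, (4) gives

$$\beta\rho\cdot\frac{32}{\gamma}\mathbb E_p^\pi A=\frac{512\beta\iota\,T^\pi}{\gamma n}\le\frac{\epsilon\,T^\pi}{2B}.$$

Apply (10) to $\pi^*$, using $T^{\pi^*}\le B$ and $R^*\le\beta\rho$. This gives $R^{\hat\pi}\ge R^*-3\epsilon/8-\epsilon/2$. Feasibility gives $R^{\hat\pi}\le L(\hat\pi,\hat\lambda)$, and $L(\hat\pi,\hat\lambda)\le D(\hat\lambda)$ by definition.

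It remains to bound $D(\hat\lambda)$. By (8) and feasibility,

$$\beta\rho(1+\gamma)\hat J\le\frac{(1+\gamma)^2}{1-\gamma}R^*\le(1+4\gamma)R^*\le R^*+\frac\epsilon2.$$

Multiplying (9) by $\beta\rho$ therefore shows that every $\pi$ satisfies

$$L\big(\pi,\beta(1+\gamma)\lambda^\circ\big)\le R^*+\frac\epsilon2+\frac{\epsilon\,T^\pi}{2B}.$$

If $B=\rho\tau$, then $T^\pi\le B$ for all $\pi$. Otherwise $B=\sum_lC_l$, and the extra price in $\hat\lambda$ adds $\epsilon(B-T^\pi)/(2B)$ to the left side. In both cases $L(\pi,\hat\lambda)\le R^*+\epsilon$ for all $\pi$. ∎

### D. Proof of Theorem 2

We use a standard martingale bound. Let $Y_i\in[0,1]$ be adapted, with conditional means $\mu_i$. Each of the following holds simultaneously for all $k$ with probability at least $1-e^{-\iota_1}$:

$$\sum_{i\le k}\mu_i\le2\sum_{i\le k}Y_i+2\iota_1,\tag{12}$$

$$\sum_{i\le k}Y_i\le2\sum_{i\le k}\mu_i+\iota_1.\tag{13}$$

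Indeed, convexity bounds the conditional means of $e^{-Y_i}$ and $e^{Y_i}$ by $e^{-\mu_i/2}$ and $e^{2\mu_i}$. The claims follow from the maximal inequality for nonnegative supermartingales.

We realize the outcomes of each link as two independent i.i.d. lists. One is read in order during exploration, and the other during replay.

*Step 1: The exploration objective is accurate.* Apply Lemma 1(a) with $x=\iota_1$ to the $J$ relevant prefixes of each exploration list. Except with probability $2|\mathcal L|Je^{-\iota_1}$, every $q_l^k$ with $m_l^k>1$ is accurate at squared radius $1/(6m_l^k)$.

For any levels $m$, the probability $u_a(\pi,m)$ is the expected sum of $1/m_l$ over the coins tossed. Every transmission is preceded by a toss, so

$$\mathbb E_a^{\pi[m]}\sum_lN_l/m_l\le u_a(\pi,m).\tag{14}$$

Apply Lemma 2(a), with its parameter equal to one, to $\pi[m^k]$ and the indicator that a coin drops the packet. With (14), this gives $u_a\le2u_b+u_a/2$. Hence, for all $\pi$ and $k$,

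$$\tfrac14u_{q^k}(\pi,m^k)\le u_p(\pi,m^k)\le4u_{q^k}(\pi,m^k).\tag{15}$$

*Step 2: The selected levels cover every policy.* Put $Y_k=\min\{1,\sum_lN_{l,k}/m_l^k\}$. A union bound over the coins shows that its conditional mean is at least $u_p(\pi_k,m^k)$. By (15), this is at least $\hat u_k/4$.

Fix a link and a level below $2^J$. By (5), the terms $\min\{1,N_{l,k}/m_l^k\}$ incurred at that level sum to at most $\omega+1$. Links at level $2^J$ together contribute at most $\tau2^{-J}\le\gamma^2$ per packet. Thus

$$\sum_{k\le K}Y_k\le\Gamma+|\mathcal L|J+K\gamma^2.$$

Since $\gamma\le1/64$, we have $K\gamma^2\le4\Gamma\sqrt\gamma\le\Gamma/2$. Also $|\mathcal L|J+\iota_1\le\Gamma/2$. So (12) gives $\sum_{k\le K}\hat u_k\le16\Gamma$.

On the other hand, $\hat u_k\ge k_*\hat u_{k_*}/k$ for $k_0\le k\le K$, and $\sum_{k=k_0}^K1/k\ge\frac12\log(1/\gamma)$. Using $k_*\ge\Gamma/\gamma$ and $\log(1/\gamma)\ge4$, we conclude that

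$$k_*\hat u_{k_*}\le\frac{32\Gamma}{\log(1/\gamma)},\qquad \hat u_{k_*}\le8\gamma.\tag{16}$$

*Step 3: Replay supplies enough samples.* Apply (13) to $\min\{1,N_{l,i}/j\}$ for every link $l$ and every $j\in\{1,2,4,\dots,2^{J-1}\}$. For $l\in\mathcal L'$ and $j=m_l/2$, condition (5) fails at $k_*$. Hence

$$\sum_{i<k_*}\mathbb E_p^{\pi_i}\min\{1,N_l/j\}\ge191\iota_1/2.$$

Condition on the exploration phase, and apply (12) to the replay packets. Their values of $\min\{1,N_l/j\}$ sum to at least $(191r/4-1)\iota_1\ge32r\iota_1$. So link $l$ is used at least $32r\iota_1j=2n_l$ times. The failure probabilities in Steps 1–3 total at most $5|\mathcal L|Je^{-\iota_1}\le\delta/2$.

*Step 4: The output policy.* Given the exploration phase, $\mathcal L'$ and the sizes $n_l\ge4\iota$ are fixed. Proposition 1 therefore applies to the first $2n_l$ entries of the replay lists, whether or not they are read. It fails with probability at most $\delta/2$, and on the event of Step 3 all these entries are read.

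The policy $\pi^*[m]$ is feasible and uses only $\mathcal L'$. By (15) and (16), $u_p(\pi^*,m)\le4\hat u_{k_*}\le32\gamma$, so

$$\mathbb E_p^{\pi^*[m]}X\ge R^*/(\beta\rho)-32\gamma.$$

In the planning step, $\eta_l^2=2\iota/(r\iota_1m_l)$. By (14)–(16) and the choice of $r$,

$$\mathbb E_p^{\pi^*[m]}A\le\frac{8\iota\,\hat u_{k_*}}{r\iota_1}\le\frac{49152\,\iota|\mathcal L|J}{rk_*\log(1/\gamma)}\le\gamma^2.$$

Now (10) gives $R^{\hat\pi}\ge R^*-67\gamma\beta\rho=R^*-\epsilon$.

*Step 5: The packet count.* The algorithm routes at most

$$K+rk_*\le2K+\frac{2^{16}\iota|\mathcal L|J}{\gamma^2\log(1/\gamma)}$$

packets. Since $J=O(\Lambda\log(1/\gamma))$, the last term is $O(|\mathcal L|\Lambda\iota/\gamma^2)$. Moreover,

$$K=O(\iota_1|\mathcal L|J\gamma^{-3/2}),\qquad \iota_1=O\big(\log(2|\mathcal L|\Lambda/\delta)+\log\log(1/\gamma)\big).$$

The stated bound follows because $\log(1/\gamma)\log\log(1/\gamma)=O(\gamma^{-1/2})$. ∎

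### E. Proof of Theorem 3

Take $k$ disjoint links, each with budget $B/k$. Each carries its own flow of rate $\rho/k$, weight $\beta$ and lifetime $\tau$. Put

$$c=B/\rho\in[2,\tau/2],\quad \Delta=\frac{192\epsilon}{\beta\rho}\le\frac12,\quad p_+=\frac1{2c},\quad p_-=(1-\Delta)p_+.$$

Independently and with equal probability, make each link *good* ($p_l=p_+$) or *bad* ($p_l=p_-$).

*Step 1: A policy that is nearly optimal on a good link overloads a bad one.* Fix a policy and a link. Let $a_t\in[0,1]$ be the probability that a packet makes at least $t$ attempts when all attempts fail. At reliability $x$, the expected number of attempts is

$$g(x)=\sum_{t=1}^\tau a_t(1-x)^{t-1}.$$

The delivery probability is $xg(x)$, and the budget requires $g(x)\le c$. Persistent retransmission has $g(p_-)\ge g(p_+)\ge2c(1-e^{-1})>c$. Random admission can therefore attain $g(p_l)=c$, so the optimal value of the flow is $\beta p_lB/k$.

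Call the link *bold* if $g(p_+)\ge(1-\Delta/12)c$. Put $z_t=a_t(1-p_+)^{t-1}\in[0,1]$, so that $\sum_tz_t=g(p_+)$. Since $(1-p_-)/(1-p_+)\ge1+p_+\Delta$,

$$g(p_-)-g(p_+)\ge p_+\Delta\sum_t(t-1)z_t\ge p_+\Delta\sum_{s<t}z_sz_t\ge p_+\Delta\,\frac{g(p_+)(g(p_+)-1)}2.$$

For a bold link, $g(p_+)\ge23c/24$ and $g(p_+)-1\ge11c/24$. The right side is then at least $\Delta c/10$, which gives $g(p_-)>c$. So a bad bold link violates its budget.

A good link that is not bold loses at least $\beta\rho\Delta/(24k)=8\epsilon/k$. Under a feasible policy no flow exceeds its optimal value. Hence a successful output has no bad bold link, and at most $k/8$ good links that are not bold.

*Step 2: Distinguishing the links.* Let $E_l$ be the event that $l$ is bold in the output and no bad link other than $l$ is bold. The events $E_l\cap\{l\text{ bad}\}$ are disjoint, and each implies failure. Therefore

$$\alpha_-:=\frac1k\sum_l\mathbb P(E_l\mid l\text{ bad})\le\frac{2\delta}k.$$

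On success, $E_l$ holds for all but at most $k/8$ good links. Thus $\sum_l\mathbb P(E_l,\ l\text{ good})\ge k/2-\delta k-k/8\ge k/4$, and

$$\alpha_+:=\frac1k\sum_l\mathbb P(E_l\mid l\text{ good})\ge\frac12.$$

Let $Q_l$ be the number of probes of $l$, which we may assume has finite mean. Let $\mathrm{kl}$ denote binary relative entropy. We use [19, Lemma 1]: if two instances differ only at $l$, with reliabilities $p_+$ and $p_-$, then every event $E$ determined by the run satisfies

$$\mathbb E_+[Q_l]\,\mathrm{kl}(p_+,p_-)\ge\mathrm{kl}(\mathbb P_+(E),\mathbb P_-(E)).$$

Apply this to $E_l$ with the types of the other links fixed. Then average over those types and over $l$. Joint convexity of $\mathrm{kl}$ gives

$$\frac{\mathrm{kl}(p_+,p_-)}k\sum_l\mathbb E[Q_l\mid l\text{ good}]\ge\mathrm{kl}(\alpha_+,\alpha_-)\ge\alpha_+\log\frac1{\alpha_-}-\log2\ge\frac12\log\frac k{8\delta}.$$

Finally, $\mathrm{kl}(p_+,p_-)\le(p_+\Delta)^2/(p_-(1-p_-))\le4\Delta^2/(3c)$. Each link is good with probability $1/2$, so

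$$\mathbb E\sum_lQ_l\ge\frac{3ck}{16\Delta^2}\log\frac k{8\delta}\ge2^{-18}\,\frac{k\beta^2\rho B}{\epsilon^2}\log\frac k{8\delta}.$$

Some assignment of reliabilities attains at least this average. ∎

## VI. Conclusion

We determined, up to a universal constant, the number of link probes needed to learn an exactly feasible, near-optimal schedule for multi-hop real-time flows when $B\ge2\rho$. It is governed by the total traffic that the network can carry and does not involve the smallest budget. The upper bound comes from dropping packets according to an independently estimated likelihood ratio. The same planning step gives an online algorithm that is optimal whenever $\Lambda$ is bounded. We leave open whether $\Lambda$ can be removed at coarse accuracy, and whether the same rates can be attained by policies that depend only on a packet's flow, location and age.

## References

[1] A. HasanzadeZonuzy, D. Kalathil, and S. Shakkottai, "Reinforcement learning for multi-hop scheduling and routing of real-time flows," in *WiOpt*, 2020.

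[2] R. Singh and P. R. Kumar, "Throughput optimal decentralized scheduling of multihop networks with end-to-end deadline constraints: Unreliable links," *IEEE Trans. Automatic Control*, vol. 64, no. 1, pp. 127–142, 2019.

[3] E. Altman, *Constrained Markov Decision Processes*. CRC Press, 1999.

[4] I.-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," in *IEEE INFOCOM*, 2009.

[5] C. Tsanikidis and J. Ghaderi, "Near-optimal packet scheduling in multihop networks with end-to-end deadline constraints," arXiv:2310.19077, 2023.

[6] N. Jones and E. Modiano, "Scheduling in multi-hop wireless networks with deadlines," arXiv:2604.17493, 2026.

[7] A. HasanzadeZonuzy, A. Bura, D. Kalathil, and S. Shakkottai, "Learning with safety constraints: Sample complexity of reinforcement learning for constrained MDPs," in *AAAI*, 2021.

[8] S. Vaswani, L. F. Yang, and C. Szepesvári, "Near-optimal sample complexity bounds for constrained MDPs," in *NeurIPS*, 2022.

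[9] C. Liu, Y. Li, and L. F. Yang, "Near-optimal sample complexity for online constrained MDPs," in *NeurIPS*, 2025, arXiv:2602.15076.

[10] C. Lu, "A minimax theory for strictly feasible reinforcement learning in factored CMDPs," arXiv:2612.09261, 2026.

[11] K. Brantley, M. Dudík, T. Lykouris, S. Miryoosefi, M. Simchowitz, A. Slivkins, and W. Sun, "Constrained episodic reinforcement learning in concave-convex and knapsack settings," in *NeurIPS*, 2020.

[12] T. Ren, J. Li, B. Dai, S. S. Du, and S. Sanghavi, "Nearly horizon-free offline reinforcement learning," in *NeurIPS*, 2021.

[13] Z. Zhang, S. S. Du, and X. Ji, "Near optimal reward-free reinforcement learning," in *ICML*, 2021.

[14] R. Zhou, Z. Zhang, M. Fazel, and S. S. Du, "Asymptotically optimal regret for reinforcement learning without horizon dependence," arXiv:2607.19854, 2026.

[15] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

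[16] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," arXiv:2404.10122, 2024.

[17] Y. Jin, Z. Yang, and Z. Wang, "Is pessimism provably efficient for offline RL?" in *ICML*, 2021.

[18] G. Li, Y. Yan, Y. Chen, and J. Fan, "Minimax-optimal reward-agnostic exploration in reinforcement learning," in *COLT*, 2024.

[19] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Machine Learning Research*, vol. 17, no. 1, pp. 1–42, 2016.
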